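\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}

\title{Faster rates for robust location estimation from discretely sampled functional data with correlated errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From $n$ curves, each recorded at $m$ random times, a location function with $r$ square-integrable derivatives can be estimated robustly at the rate $n^{-1}+(nm)^{-2r/(2r+1)}$. We show that this rate, usually regarded as optimal, is the worst case in a family of minimax rates indexed by the mean-square modulus of continuity of the error scores. We propose estimators built from differences within curves, bound their risk for every modulus and every sample size, and prove matching lower bounds. Under any H\"older condition the parametric rate is reached at a polynomially smaller $m$. For the Huber or squared loss and mean-square Lipschitz errors, two observations per curve give the rate $\log n/n$, and the phase transition moves from $m\asymp n^{1/2r}$ to $m\asymp(\log n)^{1/2}$. M-type smoothing splines do not share in these gains. For bounded scores and $r\geq2$, the new rates are attained without knowledge of the modulus.
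\end{abstract}

\section{Introduction}

Functional data reach the statistician as finitely many values per curve, and the first step of most analyses is to recover a location function $\mu$ from these values. How the accuracy depends on the number of curves, $n$, and the number of values per curve, $m$, has been studied by \citet{Yao:2005}, \citet{Li:2010} and \citet{Zhang:2016}, among others. For a mean function with $r$ square-integrable derivatives and independently drawn sampling points, \citet{Cai:2011} identified the minimax rate for the integrated squared error as
\begin{equation}\label{eq:old}
n^{-1}+(nm)^{-2r/(2r+1)},
\end{equation}
with a phase transition at $m\asymp n^{1/2r}$.

\citet{KVA:2023} showed that M-type smoothing splines attain \eqref{eq:old} for a broad class of convex losses, including the Huber and check losses. Their theorem needs no moments when the score is bounded. It also treats the measurement error as a process, so that errors made at nearby times may be strongly correlated. The result has since been carried over to penalized splines \citep{Kalogridis:2025} and to multidimensional domains \citep{KNC:2026}, and robust local smoothers are treated by \citet{Shao:2023}.

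There is a gap between this model and the reason for calling \eqref{eq:old} optimal. The second term is known to be unavoidable in the presence of independent noise whose variance stays away from zero \citep{Cai:2011,Patilea:2026}. If the errors vary continuously along a curve, or the independent noise is small, then much of the error cancels when two neighbouring observations are subtracted. An estimator that pools the data cannot use this. In longitudinal mean regression, accounting for within-subject correlation is known to improve constants \citep{Wang:2003,Chen:2008}. \citet{Kassi:2025} apply control variates to the pooled design, which again leaves the rate unchanged. We ask by how much the rate itself can be improved, and whether this can be done robustly.

We answer both questions. Theorem~\ref{thm:upper} gives a non-asymptotic risk bound in terms of the modulus of continuity $v$ of the error scores. For $v\equiv1$, which imposes no continuity, it is the bound in Theorem 2 of \citet{KVA:2023}, now in expectation and without their limit conditions. For other $v$ it can be smaller by a power of $n$. Theorem~\ref{thm:lower} shows that the bound is minimax optimal, and Proposition~\ref{prop:spline} shows that M-type smoothing splines remain at \eqref{eq:old}. Theorem~\ref{thm:adapt} removes the need to know $v$. To our knowledge, the rates in Corollary~\ref{cor:rates}, other than \eqref{eq:old} itself, are new even for the mean.

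Several ingredients are borrowed. That regularity of an integrand accelerates randomized quadrature goes back to \citet{Bakhvalov:2015}; see also \citet{Leluc:2025}. Unusually close pairs in a random design are exploited for variance estimation by \citet{Shen:2020}. Our recursion is projected stochastic approximation \citep{Robbins:1951,Nemirovski:2009}, with the step sizes of \citet{Lacoste:2012}; stochastic approximation was applied to the functional median by \citet{Cardot:2013}. For adaptation we use the exponential weights of \citet{Freund:1997} to reduce the variance of the steps, in the spirit of \citet{Borsos:2018}.

\section{A family of difference-based M-type estimators}\label{sec:est}

We observe
\begin{equation*}
Y_{ij}=\mu(T_{ij})+\epsilon_i(T_{ij}),\quad (j=1,\ldots,m_i;\ i=1,\ldots,n),
\end{equation*}
where $\epsilon_i$ combines the deviation of the $i$th curve from $\mu$ and its measurement error. Only the finite-dimensional distributions of $\epsilon_i$ matter. We take them to depend measurably on the time points, so a white noise component is permitted. For an integer $r\geq1$ and $L>0$, we assume that $\mu$ lies in
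\begin{equation*}
\W=\{f\in\W^{r,2}([0,1]):\ \|f\|_\infty\leq L,\ \|f^{(r)}\|_2\leq L\},
\end{equation*}
where $\W^{r,2}([0,1])$ is the usual Sobolev space. The set $\W$ is closed and convex in $\mathcal L^2([0,1])$, and we write $\Pi$ for the metric projection onto it.

Let $\rho$ be a convex loss with score function $\psi=\rho'$. The M-type smoothing spline $\widetilde\mu_\lambda$ minimizes
\begin{equation}\label{eq:spline}
F_n(f)=\frac1n\sum_{i=1}^n\frac1{m_i}\sum_{j=1}^{m_i}\rho(Y_{ij}-f(T_{ij}))+\lambda\|f^{(r)}\|_2^2
\end{equation}
over $\W^{r,2}([0,1])$. It is driven by the individual scores $S_{ij}=\psi(Y_{ij}-f(T_{ij}))$. We use these only at scales above the typical spacing $1/m_i$. At finer scales we use the differences $S_{ij}-S_{ik}$, weighted inversely to their variance.

Call $v:[0,\infty)\to[0,\infty)$ a \emph{modulus} if $v$ is nondecreasing, $v(y)/y^2$ is nonincreasing and $v(1)=1$. A dyadic number is one of $1,1/2,1/4,\ldots$, and all sums over $x$, $y$ or $z$ run over dyadic numbers. For dyadic $x$, an $x$-cell is one of the intervals $[kx,(k+1)x)$ in $[0,1]$. Let $P_x$ be the orthogonal projection onto the functions that are polynomials of degree less than $r$ on every $x$-cell, and put $Q_x=P_{x/2}-P_x$. Their kernels $P_x(\cdot,t)$ and $Q_x(\cdot,t)$ vanish outside the $x$-cell of $t$, and an expansion in Legendre polynomials gives
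\begin{equation}\label{eq:kernel}
\|P_x(\cdot,t)\|_2^2\leq r^2/x,\qquad \|Q_x(\cdot,t)\|_2^2\leq 2r^2/x.
\end{equation}

Consider a curve with $m_i=m\geq2$, and let $\ell=\ell_m$ be the dyadic number in $(1/(2m),1/m]$. Write $D(s,t)$ for the length of the smallest cell containing $s$ and $t$. For dyadic $x\leq\ell$ define
\begin{equation*}
J_m(x)=\sum_{x\leq y\leq\ell}\frac{y}{v(y)},\qquad
w_x(t,s)=\frac{2}{J_m(x)+x/v(x)}\cdot\frac{\I\{D(s,t)\leq\ell\}}{v(x\vee D(s,t))}.
\end{equation*}
The set $\{s:D(s,t)=y\}$ has length $y/2$, so $\int_0^1w_x(t,s)\,ds=1$. Moreover, $t\mapsto w_x(t,s)$ is constant on $x$-cells. For a dyadic resolution $h$ put
\begin{equation}\label{eq:G}
G_i(f)=\frac1m\sum_{j}S_{ij}P_{h\vee\ell}(\cdot,T_{ij})
+\sum_{h<x\leq\ell}\ \sum_{j\neq k}\frac{w_x(T_{ij},T_{ik})}{m(m-1)}(S_{ij}-S_{ik})\,Q_x(\cdot,T_{ij}).
\end{equation}
If $m_i=1$, put $G_i(f)=S_{i1}P_h(\cdot,T_{i1})$. Since $Q_x$ annihilates functions that are constant on $x$-cells, subtracting $S_{ik}$ does not change the expectation of $G_i(f)$.

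With $M$ the constant in assumption (C3) below, our estimator is $\widehat\mu_n=f_n$, where
\begin{equation}\label{eq:rec}
f_0=0,\qquad f_i=\Pi\Big\{f_{i-1}+\frac{2M}{i+1}\,G_i(f_{i-1})\Big\},\quad(i=1,\ldots,n).
\end{equation}

\section{Asymptotic properties}

\subsection{Independent design}

We work under the following assumptions, in which $v$ is a modulus and $b$ is a function with $\int_0^1b(t)\,dt\leq M$.
\begin{itemize}
\item[(C1)] $\psi$ is nondecreasing, takes both signs and satisfies $\sup_u\{\psi(u+1)-\psi(u)\}<\infty$.
\item[(C2)] The $\epsilon_i$ are independent copies of a process $\epsilon$. The $T_{ij}$ are independent, uniform on $[0,1]$ and independent of the $\epsilon_i$.
\item[(C3)] For all $t$ and $|u|\leq2L$, with $\Psi(t,u)=\E\{\psi(\epsilon(t)+u)\}$,
\begin{equation*}
\E\{|\psi(\epsilon(t)+u)|^2\}\leq b(t),\qquad u\Psi(t,u)\geq u^2/M,\qquad|\Psi(t,u)|\leq M|u|.
\end{equation*}
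\item[(C4)] For all $s\neq t$ and $|u|,|u'|\leq2L$,
\begin{equation*}
\E\{|\psi(\epsilon(s)+u)-\psi(\epsilon(t)+u')|^2\}\leq2\{b(s)+b(t)\}\,v(|s-t|)+Mv(|u-u'|).
\end{equation*}
\end{itemize}
We write $\mathcal P(v)$ for the class of error laws that satisfy (C3) and (C4).

Assumptions (C1)--(C3) ask for no more than (B1)--(B6) of \citet{KVA:2023}, with the expansion in their (B5) understood uniformly in $t$. Indeed, $\Psi(t,u)=\delta(t)u+o(u)$, with $\delta$ bounded away from zero and infinity, gives the bounds on $\Psi$ near zero. Assumption (C1) then extends these bounds, and the moment bound at $u=0$, to $|u|\leq2L$. Assumption (C4) describes the dependence along a curve.

\begin{example}[No continuity]
For $v\equiv1$, assumption (C4) follows from (C3). This is the setting of \citet{KVA:2023}.
\end{example}

\begin{example}[Lipschitz scores]
For the squared, expectile and Huber losses, (C4) holds with suitable $b$ and $M$ if $\E\{|\epsilon(s)-\epsilon(t)|^2\}=O(v(|s-t|))$. Mean-square Lipschitz errors give $v(y)=y^2$, and adding white noise of variance $\sigma^2\leq1$ gives $v(y)=(\sigma^2+y^2)/(\sigma^2+1)$. For the Huber loss it suffices to bound $\E\min\{1,|\epsilon(s)-\epsilon(t)|^2\}$. Errors with the increments of a Brownian motion or of a Cauchy process therefore both give $v(y)=y$.
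\end{example}

\begin{example}[Check loss]
The left side of (C4) is the probability that $\epsilon(s)+u$ and $\epsilon(t)+u'$ fall on different sides of zero. Suppose that the marginal densities are bounded, and that the expected number of crossings of any level during a time interval is at most a fixed multiple of its length. Then $v(y)=y$.
\end{example}

The variance of our estimator is governed by
\begin{equation*}
V_m(h)=1+\frac1{m^2}\sum_{h<x\leq\ell_m}\frac1{xJ_m(x)}\quad(m\geq2),\qquad V_1(h)=\frac1h.
\end{equation*}
As in \citet{KVA:2023}, we use the norm $\|f\|_{r,\lambda}^2=\|f\|_2^2+\lambda\|f^{(r)}\|_2^2$.

\begin{theorem}\label{thm:upper}
Assume (C1)--(C4) and $\mu\in\W$. For all $n$, all $m_1,\ldots,m_n$ and every dyadic $h$, the estimator \eqref{eq:rec} satisfies, with $\lambda=h^{2r}$,
\begin{equation*}
\E\{\|\widehat\mu_n-\mu\|_{r,\lambda}^2\}\leq C\Big\{h^{2r}+\frac1{n^2}\sum_{i=1}^nV_{m_i}(h)\Big\},
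\end{equation*}
where $C$ depends only on $r$, $L$ and $M$.
\end{theorem}

For every modulus $J_m(x)\geq\ell_m$, and hence
\begin{equation}\label{eq:crude}
V_m(h)\leq1+2/(mh).
\end{equation}
The bound thus never exceeds a multiple of $\lambda+n^{-1}+(nm\lambda^{1/2r})^{-1}$, with $m$ the harmonic mean of the $m_i$. This is the bound that \citet[Theorem 2]{KVA:2023} prove in probability, under the condition $n\lambda^{1/2+(1-1/8r)/r}\to\infty$.

The best choice of $h$ gives the rate
\begin{equation*}
R_n(v)=\min_{h\ \mathrm{dyadic}}\Big\{h^{2r}+\frac1{n^2}\sum_{i=1}^nV_{m_i}(h)\Big\}.
\end{equation*}
Our second result shows that no estimator does better.

\begin{theorem}\label{thm:lower}
Assume (C1), (C2) and $m_1=\cdots=m_n=m\geq2$. Suppose that $\psi$ is Lipschitz or that $v(y)/y$ is nonincreasing. There are $c,M_0>0$, depending only on $\psi$, $r$ and $L$, such that for $M\geq M_0$
\begin{equation*}
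\inf_{\check\mu}\ \sup_{\mu\in\W}\ \sup_{\mathcal P(v)}\ \E\{\|\check\mu-\mu\|_2^2\}\geq cR_n(v),
\end{equation*}
where the infimum is over all estimators.
\end{theorem}

The second alternative is the natural one for the check loss, because the mean-square increments of a two-valued process satisfy the triangle inequality. The constants in both theorems are free of $v$, so $v$ may change with $n$. The most important cases can be written out.

\begin{cor}\label{cor:rates}
Let $n\geq2$ and $m_1=\cdots=m_n=m\geq2$.
\begin{itemize}
\item[(a)] If $v(y)=y^\alpha$ for a fixed $\alpha\in[0,2]$, then $R_n(v)\asymp n^{-1}+\varepsilon_{n,m}$, and $R_n(v)\asymp n^{-1}$ exactly when $m\gtrsim m^*$, where
\begin{equation*}
\begin{array}{c|c|c}
&\varepsilon_{n,m}&m^*\\ \hline
\rule{0pt}{2.8ex}0\leq\alpha<1&(nm^{1+\alpha})^{-2r/(2r+1)}&n^{1/\{2r(1+\alpha)\}}\\[2pt]
\alpha=1&(nm^2\log n)^{-2r/(2r+1)}&n^{1/4r}(\log n)^{-1/2}\\[2pt]
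1<\alpha<2&(nm^2)^{-2r/(2r+2-\alpha)}&n^{(2-\alpha)/4r}\\[2pt]
\alpha=2&\log n/(nm^2)&(\log n)^{1/2}
\end{array}
\end{equation*}
\item[(b)] If $v(y)=(\sigma^2+y^2)/(\sigma^2+1)$, then uniformly in $\sigma\in[0,1]$,
\begin{equation*}
R_n(v)\asymp\frac1n+\frac{\log n}{nm^2}+\Big(\frac{\sigma^2}{nm}+\frac{\sigma}{nm^2}\Big)^{2r/(2r+1)}.
\end{equation*}
\end{itemize}
\end{cor}

The rate \eqref{eq:old} corresponds to $\alpha=0$ in (a), and to a fixed $\sigma>0$ in (b). For $\alpha<1$ the gain comes from typical neighbours, at distance about $1/m$, and it requires $m\to\infty$. For $\alpha>1$ it comes from the rare pairs whose distance is comparable to the scale being estimated, and the exponent of $n$ improves already for $m=2$. At $\alpha=1$ all distances contribute equally, which produces the logarithm. For instance, with $r=2$ the median function of smooth curves as in Example 3 can be estimated at the parametric rate from about $n^{1/8}$ points per curve, rather than $n^{1/4}$.

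A sharper analysis of \eqref{eq:spline} would not give the same improvement. Let $Z$ be standard Gaussian and choose $u_0$ with $\E\{\psi(Z+u_0)\}=0$. The process $\epsilon(t)\equiv Z+u_0$ is constant in time and belongs to every class in Theorem~\ref{thm:lower}.

\begin{prop}\label{prop:spline}
Assume (C1) and (C2), with $\epsilon(t)\equiv Z+u_0$ and $m_1=\cdots=m_n=m\leq n^{1/2r}$. There is $c>0$, depending only on $\psi$, $r$ and $L$, such that for every $\lambda\in[(nm)^{-2r},1]$ any minimizer $\widetilde\mu_\lambda$ of \eqref{eq:spline} satisfies
\begin{equation*}
\sup_{\mu\in\W}\E\{\|\widetilde\mu_\lambda-\mu\|_2^2\}\geq c\{\lambda+(nm\lambda^{1/2r})^{-1}\}\geq c(nm)^{-2r/(2r+1)}.
\end{equation*}
\end{prop}

This range eventually contains every sequence of penalties admitted by \citet{KVA:2023}. Their corollaries on derivatives and uniform convergence also have faster counterparts, although we do not claim that these are optimal.

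\begin{cor}\label{cor:der}
Under the assumptions of Theorem~\ref{thm:upper}, with the best choice of $h$,
\begin{equation*}
\E\{\|\widehat\mu_n^{(s)}-\mu^{(s)}\|_2^2\}\leq CR_n(v)^{1-s/r}\quad(s\leq r),\qquad
\E\{\|\widehat\mu_n-\mu\|_\infty^2\}\leq CR_n(v)^{1-1/2r}.
\end{equation*}
\end{cor}

\subsection{Common design}

No such gain is possible when all curves share the same $m$ sampling points. Divide $[0,1]$ into $2m$ equal intervals. At least $m$ of them have no sampling point in their interior, and placing bumps of height $cm^{-r}$ on these gives an element of $\W$ that cannot be distinguished from zero. This argument of \citet{Cai:2011} does not involve the errors. Together with Step 1 in the proof of Theorem~\ref{thm:lower}, it gives the lower bound $n^{-1}+m^{-2r}$ for all classes in that theorem. The two designs therefore have different transition points as soon as $\alpha>0$.

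\section{Computation and tuning parameter selection}\label{sec:adapt}

The recursion \eqref{eq:rec} passes through the data once. Each step involves the pairs that share an $\ell$-cell, of which there are $O(m_i)$ on average, and one convex projection.

The modulus is rarely known, but $v$ and $h$ can be chosen along the way. Suppose that $\psi$ is bounded and $r\geq2$. A \emph{candidate} $e=(h,\tilde v)$ consists of a dyadic $h$ with $4^{-r}n^{-1}<h^{2r}\leq n^{-1/2}$ and a function $\tilde v$ on the dyadic numbers in $[h,1]$ with $\tilde v(1)=1$ and $\tilde v(2y)/\tilde v(y)\in\{1,4\}$. There are at most $4n$ candidates. Let $G_i^e$ be \eqref{eq:G} computed from $e$, and put
\begin{equation*}
\Lambda_i(e)=nh^{2r}+\|G_i^e(f_{i-1})\|_2^2,\qquad p_i(e)\propto\exp\Big\{-\sum_{k<i}\Lambda_k(e)/B_n\Big\},
\end{equation*}
where $\sum_ep_i(e)=1$ and $B_n=(1+24r^2\|\psi\|_\infty^2)n^{3/4}$. Let $\widehat\mu_n^{\,a}$ be the result of \eqref{eq:rec} with $\sum_ep_i(e)G_i^e$ in place of $G_i$.

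\begin{theorem}\label{thm:adapt}
Let $\psi$ be bounded and $r\geq2$. For every modulus $v$, under (C1)--(C4) and for $\mu\in\W$,
\begin{equation*}
\E\{\|\widehat\mu_n^{\,a}-\mu\|_2^2\}\leq CR_n(v),
\end{equation*}
where $C$ depends only on $r$, $L$, $M$ and $\|\psi\|_\infty$.
\end{theorem}

For the Huber and check losses, a single estimator is thus minimax over all classes in Theorem~\ref{thm:lower}, with no logarithmic loss.

Unlike smoothing splines, our estimators use the bounds $L$ and $M$. For a given $v$, these can be dispensed with by the method of \citet{Lepski:1991} if a rate in probability suffices. Let $\widehat\mu_{[k]}$ be the estimator of Theorem~\ref{thm:upper} with the best $h$ and $(L,M)=(k,2^k)$. Let $C_k$ be the corresponding constants, taken increasing, and put $t_k=k\{C_kR_n(v)\}^{1/2}$. Select the smallest $\hat k\leq n$ such that $\|\widehat\mu_{[\hat k]}-\widehat\mu_{[j]}\|_2\leq2t_j$ for $\hat k\leq j\leq n$. Suppose that the assumptions hold with $(L,M)=(k,2^k)$ for all $k\geq k_0$, as they do when the required $M$ grows polynomially in $L$. For $k_0\leq k\leq n$, Markov's inequality shows that, with probability at least $1-2/k$, we have $\|\widehat\mu_{[j]}-\mu\|_2\leq t_j$ for all $k\leq j\leq n$. On this event $\hat k\leq k$ and $\|\widehat\mu_{[\hat k]}-\mu\|_2\leq3t_k$. Hence $\|\widehat\mu_{[\hat k]}-\mu\|_2^2=O_P(R_n(v))$.

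\section{Concluding remarks}

Under an independent design, the sampling frequency needed for the parametric rate depends on the continuity of the errors as well as on the smoothness of $\mu$. It ranges from $n^{1/2r}$ down to $(\log n)^{1/2}$, and reaching the lower values requires an estimator that compares observations on the same curve.

Some questions are left open. The cancellation in \eqref{eq:G} uses the known distribution of the sampling points, and we have not treated an unknown design density. Theorem~\ref{thm:adapt} excludes unbounded scores and $r=1$, and the lower bound concerns equal $m_i$. Finally, our results are about rates, and we have not examined finite-sample performance.

\section{Appendix: Proofs of the theoretical results}

Throughout, $c$ and $C$ are positive constants that may change between appearances. They never depend on $n$, the $m_i$, $h$, $\lambda$ or $v$. We begin with the contribution of a single curve.

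\begin{lemma}\label{lem:one}
Assume (C1)--(C4), let $\mu,f\in\W$ and put $g=\mu-f$. Then
\begin{equation*}
\E\langle G_i(f),g\rangle_2\geq\frac{\|g\|_2^2}{2M}-Ch^{2r},\qquad \E\{\|G_i(f)\|_2^2\}\leq CV_{m_i}(h).
\end{equation*}
The first inequality remains true if the weights $w_x$ are computed from any positive $\tilde v$, and the second if $v\leq\tilde v\leq4v$.
\end{lemma}

\begin{proof}
We drop the index $i$ and write $\bar S(t)=\Psi(t,g(t))$. Note that $\|g\|_\infty\leq2L$ and $\|g^{(r)}\|_2\leq2L$, so that $\|g'\|_2\leq C$. The term with index $x$ in \eqref{eq:G} has expectation
\begin{equation*}
\iint w_x(t,s)\{\bar S(t)-\bar S(s)\}Q_x(\cdot,t)\,ds\,dt=Q_x\bar S,
\end{equation*}
because $w_x$ integrates to one in $s$ and $Q_x$ annihilates $w_x(\cdot,s)$. The sum over $x$ telescopes, giving $\E G(f)=P_h\bar S$. Taylor's formula on each cell yields $\|g-P_hg\|_2\leq Ch^r$. Hence, by (C3),
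\begin{equation*}
\langle P_h\bar S,g\rangle_2=\langle\bar S,g\rangle_2-\langle\bar S,g-P_hg\rangle_2\geq\|g\|_2^2/M-C\|g\|_2h^r,
\end{equation*}
which implies the first inequality.

The first term of \eqref{eq:G} and the terms for different $x$ are mutually orthogonal, so we bound them separately. For any dyadic $x$, let $N_j(x)$ count the sampling points in the $x$-cell of $T_j$. The Schwarz inequality within cells and \eqref{eq:kernel} give
\begin{equation*}
\E\Big\|\frac1m\sum_jS_jP_x(\cdot,T_j)\Big\|_2^2\leq\frac{r^2}{m^2x}\sum_j\E\{N_j(x)b(T_j)\}\leq r^2M\Big(1+\frac1{mx}\Big).
\end{equation*}
This settles the case $m=1$. For $m\geq2$ and $x=h\vee\ell$ the bound is at most $3r^2M$.

Since $v$ is a modulus, $v(|g(s)-g(t)|)\leq v(|s-t|)\{1+|g(s)-g(t)|^2/|s-t|^2\}$. By (C4), the conditional expectation of $|S_j-S_k|^2$ given all sampling points is therefore at most $v(|T_j-T_k|)\beta(T_j,T_k)$, where
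\begin{equation*}
\beta(t,s)=2b(s)+2b(t)+M+M|g(s)-g(t)|^2/|s-t|^2.
\end{equation*}
From $\int_0^{1-\delta}|g(t+\delta)-g(t)|^2dt\leq\delta^2\|g'\|_2^2$ we obtain $\iint_{|s-t|\leq y}\beta\leq Cy$.

Only pairs within the same $\ell$-cell contribute to the term with index $x$, and different $\ell$-cells contribute functions with disjoint supports. Also $\E\{N_j(\ell)^2\mid T_j,T_k\}\leq10$, since $m\ell\leq1$. By the Schwarz inequality within $\ell$-cells, the expected squared norm of this term is at most
\begin{align*}
\frac{C}{m^2x}\iint w_x(t,s)^2v(|s-t|)\beta(t,s)\,ds\,dt
&\leq\frac{C}{m^2xJ_m(x)^2}\sum_{x\leq y\leq\ell}\frac1{v(y)}\iint_{|s-t|\leq y}\beta\\
&\leq\frac{C}{m^2xJ_m(x)}.
\end{align*}
Here we have split the integral according to the value $y$ of $x\vee D(s,t)$ and used $|s-t|\leq y$. Summing over $x$ proves the second inequality. Finally, the calculation of the mean did not use the values of $v$, and replacing $v$ by $\tilde v\in[v,4v]$ multiplies $w_x$ by at most four.
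\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\mathcal E_i=\E\{\|f_i-\mu\|_2^2\}$ and $\eta_i=2M/(i+1)$. The projection $\Pi$ does not increase the distance to $\mu$, and $f_{i-1}\in\W$ is independent of the $i$th curve. Expanding the square and applying Lemma~\ref{lem:one} conditionally, we find
\begin{equation*}
\mathcal E_i\leq(1-\eta_i/M)\mathcal E_{i-1}+C\eta_ih^{2r}+\eta_i^2\E\{\|G_i(f_{i-1})\|_2^2\}.
\end{equation*}
Since $1-\eta_i/M=(i-1)/(i+1)$, multiplying by $i(i+1)$ and summing gives
\begin{equation}\label{eq:master}
\mathcal E_n\leq\frac C{n^2}\sum_{i=1}^n\E\{nh^{2r}+\|G_i(f_{i-1})\|_2^2\}.
\end{equation}
The theorem follows from Lemma~\ref{lem:one} and $\lambda\|f_n^{(r)}-\mu^{(r)}\|_2^2\leq4L^2h^{2r}$.
\end{proof}

For the lower bound we need error processes that obey (C4) and yet hide a local change of $\mu$ from the neighbouring observations. The next lemma distributes their variability over scales. Fix a dyadic $x\leq\ell$ and $t_0\in[0,1]$. Let $\Delta_1\leq\Delta_2\leq\Delta_3$ be the three smallest distances from $t_0$ to the sampling points of one curve, with $\Delta_3=\infty$ if $m=2$. Let $d$ and $d'$ be the largest dyadic numbers in $[x,\ell]$ not exceeding $x\vee\Delta_2$ and $x\vee\Delta_3$, respectively.

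\begin{lemma}\label{lem:scales}
Let $\kappa\in\{1,2\}$ and suppose that $v(y)/y^\kappa$ is nonincreasing. There are numbers $a_y>0$, indexed by the dyadic $y\leq\ell$, such that
\begin{equation}\label{eq:vario}
\sum_ya_y\min(1,\delta/y)^\kappa\leq Cv(\delta),\quad(0<\delta\leq1),
\end{equation}
and, with $A(y,y')=\sum_{y\leq z\leq y'}a_z(y/z)^\kappa$, for all $x$ and $t_0$,
\begin{equation}\label{eq:info}
\E\Big\{\frac{\I(\Delta_1\leq x)}{A(d,d')}\Big\}\leq Cm^2xJ_m(x).
\end{equation}
In particular, $\sum_ya_y\leq C$.
\end{lemma}

\begin{proof}
Let $\bar v(y)$ be the minimum of $v(z)(y/z)^{1/2}$ over dyadic $z\in[y,\ell]$. Then $\bar v\leq v$ and $\bar v(y)y^{-1/2}$ is nondecreasing. For $y<\ell$,
\begin{equation*}
\bar v(y)=\min\{v(y),2^{-1/2}\bar v(2y)\}\geq2^{-\kappa}\bar v(2y),
\end{equation*}
so $\phi(y)=\bar v(y)y^{-\kappa}$ is nonincreasing. Set $\phi(2\ell)=0$ and
\begin{equation*}
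a_y=y^\kappa\{\phi(y)-\phi(2y)+\phi(y)(y/\ell)^{1/2}\}.
\end{equation*}
As $a_y\leq2\bar v(y)$, a geometric series bounds the terms with $y\leq\delta$ in \eqref{eq:vario} by $Cv(\delta)$. If there are other terms, let $y_*$ be the smallest dyadic number above $\delta$. These terms sum to at most $C\delta^\kappa\phi(y_*)\leq Cv(\delta)$. This proves \eqref{eq:vario}.

By telescoping,
\begin{equation*}
A(y,y')\geq y^\kappa\{\phi(y)-\phi(y')+\phi(y')(y'/\ell)^{1/2}\}\geq\bar v(y)(y'/\ell)^{1/2}.
\end{equation*}
If $d=y<\ell$ then $\Delta_2<2y$, and if $d'=y'<\ell$ then $\Delta_3<2y'$. A union bound over distinct sampling points, together with $m\ell>1/2$, gives
\begin{equation*}
\Pr(\Delta_1\leq x,\ d=y,\ d'=y')\leq C(mx)(my)(my').
\end{equation*}
Since $my'\leq y'/\ell$, summing over $y'$ bounds the left side of \eqref{eq:info} by $Cm^2x\sum_{x\leq y\leq\ell}y/\bar v(y)$. Finally,
\begin{equation*}
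\sum_{x\leq y\leq\ell}\frac y{\bar v(y)}\leq\sum_{x\leq y\leq z\leq\ell}\frac{(yz)^{1/2}}{v(z)}\leq CJ_m(x).\qedhere
\end{equation*}
\end{proof}

We use Assouad's lemma in the following form \citep[see][Section 2.7]{Tsybakov:2009}. Let $g_1,\ldots,g_K$ be orthogonal, and for $\omega\in\{0,1\}^K$ let $\mathbb P_\omega$ be a law of the data with location function $\sum_k\omega_kg_k$. Suppose that, whenever $\omega$ and $\omega'$ differ in one coordinate, one of the two Kullback--Leibler divergences between $\mathbb P_\omega$ and $\mathbb P_{\omega'}$ is at most one. Then every estimator has maximal risk at least $\frac18(1-2^{-1/2})\sum_k\|g_k\|_2^2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\kappa=2$ if $\psi$ is Lipschitz and $\kappa=1$ otherwise. Then $v(y)/y^\kappa$ is nonincreasing, and $y^\kappa\leq Cv(y)$ on bounded intervals.

\emph{Step 1: the parametric term.} By (C1), $\Phi(\sigma,u)=\E\{\psi(\sigma Z+u)\}$ is smooth for $\sigma>0$ and has a positive derivative in $u$. It has a unique root $u_0(\sigma)$, which is smooth in $\sigma$. For $u,u'$ in a bounded set,
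\begin{equation}\label{eq:shift}
\E\{|\psi(Z+u)-\psi(Z+u')|^2\}\leq C|u-u'|^\kappa.
\end{equation}
For $\kappa=1$ this holds because the difference is bounded and has constant sign, so that the left side is at most $C|\Phi(1,u)-\Phi(1,u')|$. Thus $\epsilon\equiv Z+u_0(1)$ belongs to $\mathcal P(v)$ for large $M_0$. With constant $\mu$, the data amount to $n$ observations of a Gaussian mean in $[-L,L]$. The minimax risk is therefore at least $c/n$.

\emph{Step 2: the relevant scales.} Put $\tau(x)=\{nm^2xJ_m(x)\}^{-1}$. Since $J_m(x)\leq J_m(x/2)\leq3J_m(x)$, we have $2/3\leq\tau(x/2)/\tau(x)\leq2$. So $\tau(x)x^{-2r}$ grows by a factor of at least $8/3$ when $x$ is halved. Let $h$ be the largest dyadic number with $h\leq\ell$ and $\tau(h)>h^{2r}$. If $h=\ell$, then $R_n(v)\leq n^{-1}+\tau(\ell)\leq5/n$ and Step 1 suffices. Otherwise
\begin{equation}\label{eq:levels}
R_n(v)\leq\frac1n+3\sum_{h<x\leq\ell}\tau(x),\qquad\sum_{h<x\leq\ell}\tau(x)^{1/2}x^{-r}\leq C.
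\end{equation}
It remains to bound the minimax risk below by $c\sum_{h<x\leq\ell}\tau(x)$.

Put $\theta_x=c_1\tau(x)^{1/2}$ for a small $c_1>0$. Call the $1/(2x)$ odd multiples of $x$ in $(0,1)$ the centres of level $x$. In each construction below, a hypothesis switches on or off bumps of height about $\theta_x$ supported on $[t_0-x,t_0+x]$, where $t_0$ is a centre. We shall show that, given the sampling points of one curve, the divergence caused by switching one bump is at most
\begin{equation}\label{eq:KL}
C\theta_x^2\,\I(\Delta_1\leq x)/A(d,d').
\end{equation}
By \eqref{eq:info}, the divergence for the whole sample is then at most $Cc_1^2\leq1$, and Assouad's lemma applies.

\emph{Step 3: Lipschitz scores.} Take a compactly supported orthonormal wavelet of class $C^r$ \citep{Daubechies:1992}, and compress it by a power of two to obtain a function $\chi_1$ supported in $[-1,1]$. The functions $g_{x,t_0}=\theta_x\chi_1((\cdot-t_0)/x)$, for $h<x\leq\ell$ and centres $t_0$ of level $x$, are orthogonal. Their squared norms sum to a constant multiple of $\sum_x\theta_x^2$. Within a level their supports do not overlap, so by \eqref{eq:levels} the sum of any subfamily lies in $\W$ when $c_1$ is small.

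Let $\chi_2$ be a Lipschitz function equal to one on $[-5/8,5/8]$ and zero outside $(-7/8,7/8)$, and let $\chi_3(u)=u\chi_2(u)$. With independent standard Gaussian coefficients, define
\begin{equation*}
X(t)=Z+\sum_{y\leq\ell}a_y^{1/2}\sum_{k\in\mathbb Z}\sum_{l=1}^3Z_{y,k,l}\,\chi_l(t/y-k/4).
\end{equation*}
By \eqref{eq:vario}, the standard deviation $\sigma(t)$ of $X(t)$ lies in $[1,C]$, and
\begin{equation*}
|\sigma(s)-\sigma(t)|^2\leq\E\{|X(s)-X(t)|^2\}\leq Cv(|s-t|).
\end{equation*}
Hence $\epsilon(t)=X(t)+u_0(\sigma(t))$ belongs to $\mathcal P(v)$ for large $M_0$. We use this error law under all hypotheses.

Fix $g=g_{x,t_0}$ and the sampling points of one curve. Suppose that a shift of the coefficients changes $X$ by $g$ at every sampling point. Then the divergence is at most half the squared Euclidean norm of the shift. If $\Delta_1>x$ no shift is needed. Otherwise we claim that, for each dyadic $y\in[d,d']$, there is such a shift that involves only level $y$ and has squared norm at most $C\theta_x^2(y/d)^2/a_y$.

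If $y=x$, then $d=x$ and we shift the coefficient of $\chi_1((\cdot-t_0)/x)$. If $y>x$, then $\Delta_3\geq y\geq2x$. Let $p$ be the affine function that agrees with $g$ at the two sampling points nearest to $t_0$. Its slope is at most $C\theta_x/d$ in absolute value. For $d=x$ this follows from the bound on $g'$, and for $d\geq2x$ the two points are at least $d-x\geq d/2$ apart. Choose $k$ with $|ky/4-t_0|\leq y/8$. The function $\chi_2(\cdot/y-k/4)$ equals one on the support of $g$ and vanishes at distance $y$ or more from $t_0$. Therefore $p\,\chi_2(\cdot/y-k/4)$ agrees with $g$ at every sampling point. It is a combination of $\chi_2(\cdot/y-k/4)$ and $\chi_3(\cdot/y-k/4)$ with coefficients bounded by $C\theta_xy/d$, which proves the claim.

The shifts for different $y$ are orthogonal. Their average with weights $a_y(d/y)^2/A(d,d')$ has squared norm at most $C\theta_x^2/A(d,d')$. This is \eqref{eq:KL}, and the theorem follows for $\kappa=2$.

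\emph{Step 4: general scores.} Now $y/v(y)$ is nondecreasing, so $J_m(x)\leq(1+j)J_m(2^jx)$ and $\tau(2^jx)\leq(1+j)2^{-j}\tau(x)$. The first sum in \eqref{eq:levels} is thus at most $4\tau(2h)$. It suffices to use the single level $x=2h$, for which $\theta=\theta_x\leq c_1x^r$.

We use a Poisson covering of the line by intervals $(s_1,s_2)$, as in \citet{Shepp:1972}. Let $q$ be a smooth probability density with compact support in $(0,1)$. Define intensities
\begin{equation*}
\nu(s_1,s_2)=\sum_{y\leq\ell}\frac{a_y}{y^2}\,\I(0<s_2-s_1\leq2y),\qquad
\nu_{t_0}(s_1,s_2)=\frac\theta{x^2}\,q\Big(\frac{t_0-s_1}x\Big)q\Big(\frac{s_2-t_0}x\Big).
\end{equation*}
Under hypothesis $\omega$, the intervals form a Poisson process with intensity $\nu+\sum_{t_0}\omega_{t_0}\nu_{t_0}$, the sum being over the centres. The expected number of intervals covering $t$ is
\begin{equation*}
\gamma_\omega(t)=\gamma_0+\theta\sum_{t_0}\omega_{t_0}\chi\Big(\frac{t-t_0}x\Big),\qquad\gamma_0=2\sum_ya_y\leq C,\qquad\chi(u)=\int_{|u|}^\infty q.
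\end{equation*}
The function $\chi$ is smooth and supported in $(-1,1)$. Let $\xi(t)$ be the indicator that $t$ is covered, and let $H(\gamma)$ be the root $u$ of
\begin{equation*}
e^{-\gamma}\Phi(1,-u)+(1-e^{-\gamma})\Phi(1,1-u)=0.
\end{equation*}
By the implicit function theorem, $H$ is smooth on $[0,\infty)$ and $H'>0$. With $Z$ independent of $\xi$, put
\begin{equation*}
\mu_\omega(t)=H(\gamma_\omega(t))-H(\gamma_0),\qquad\epsilon(t)=Z+\xi(t)-H(\gamma_\omega(t)).
\end{equation*}
The observed process is then $Z+\xi(t)-H(\gamma_0)$. We have $\mu_\omega=\sum\omega_{t_0}g_{t_0}$, where the $g_{t_0}$ have disjoint supports, $\|g_{t_0}\|_2^2\geq c\theta^2x$ and $\|g_{t_0}^{(k)}\|_\infty\leq C\theta x^{-k}$ for $k\leq r$. So $\mu_\omega\in\W$ for small $c_1$, and $\|\mu_\omega'\|_\infty\leq C$.

Assumption (C3) follows from the properties of $\Phi$. To check (C4), let $\delta=|s-t|$. The intervals that cover exactly one of $s$ and $t$ have total intensity at most
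\begin{equation*}
C\sum_ya_y\min(1,\delta/y)+C\theta\delta/x\leq Cv(\delta).
\end{equation*}
This bounds $\Pr\{\xi(s)\neq\xi(t)\}$, and the difference of the scores is bounded by (C1). On the event $\xi(s)=\xi(t)$, inequality \eqref{eq:shift} gives a contribution of at most $C(\delta+|u-u'|)$. Hence the error law belongs to $\mathcal P(v)$ for large $M_0$.

It remains to prove \eqref{eq:KL}. Switching $\omega_{t_0}$ affects only the intervals that contain $t_0$, which we describe by the coordinates $(t_0-s_1,s_2-t_0)\in(0,\infty)^2$. The distances from $t_0$ to the sampling points on its left cut the first axis into intervals $E=(e_1,e_2)$. Those on its right cut the second axis into intervals $F=(f_1,f_2)$. The affected intervals enter the data only through their counts in the rectangles $E\times F$, which are independent Poisson variables. We may discard the rectangle with $e_1=f_1=0$, as its intervals cover no sampling point. The divergence of a Poisson law with mean $\gamma+\gamma'$ from one with mean $\gamma$ is at most $\gamma'^2/\gamma$. The divergence we seek is therefore at most
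\begin{equation}\label{eq:poisson}
\sum\frac{\nu_{t_0}(E\times F)^2}{\nu(E\times F)},
\end{equation}
summed over the rectangles with $0<e_1\vee f_1<x$. There are none if $\Delta_1>x$.

Consider such a rectangle and suppose, by symmetry, that $e_2\leq f_2$. There is a sampling point at distance $e_1\vee f_1<x$ from $t_0$, and further points at distances $e_2$ and $f_2$ when these are finite. Hence $d\leq x\vee e_2$ and $d'\leq x\vee f_2$. Write $E_y$ and $F_y$ for the lengths of $E\cap(0,y)$ and $F\cap(0,y)$. For $y\geq x$ we have $E_y\geq E_x\min(y,x\vee e_2)/x$, and likewise for $F$. For $d\leq y\leq d'$ it follows that $E_y\geq E_xd/x$ and $F_y\geq F_xy/x$. Consequently,
\begin{equation*}
\nu(E\times F)\geq\sum_{d\leq y\leq d'}\frac{a_y}{y^2}E_yF_y\geq\frac{E_xF_x}{x^2}A(d,d'),\qquad
\nu_{t_0}(E\times F)\leq C\theta\,\frac{E_xF_x}{x^2}.
\end{equation*}
Since $\nu_{t_0}$ has total mass $\theta$, the sum \eqref{eq:poisson} is at most $C\theta^2/A(d,d')$. This proves \eqref{eq:KL}, and Assouad's lemma gives the lower bound $c\theta^2$, as required.
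\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
As $V_m(h)=1$ for $h\geq\ell$, we may restrict the minimum to $h\leq\ell$. In (a), where constants may depend on $\alpha$, the order of $J_m(x)$ is $m^{\alpha-1}$, $\log(2\ell/x)$ or $x^{1-\alpha}$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. In the four cases, $V_m(h)$ therefore has order
\begin{equation*}
1+\frac1{m^{1+\alpha}h},\qquad1+\frac1{m^2h\log(2\ell/h)},\qquad1+\frac{h^{\alpha-2}}{m^2},\qquad1+\frac{\log(2\ell/h)}{m^2}.
\end{equation*}
The first and third rates follow by balancing $h^{2r}$ with $n^{-1}$ times the second summand. If the balancing value exceeds $\ell$, both sides of the assertion have order $n^{-1}$.

In the other two cases, suppose first that $m\geq n^{1/4r}$. Taking $h\asymp\min(\ell,n^{-1/2r})$ shows that both sides have order $n^{-1}$. If $m<n^{1/4r}$, then by \eqref{eq:crude} we need only consider $cn^{-1/2r}\leq h\leq Cn^{-1/(2r+1)}$. In this range $\log(2\ell/h)\asymp\log n$, and the rates follow. The values of $m^*$ solve $\varepsilon_{n,m}\asymp n^{-1}$.

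In (b), $J_m(x)\asymp\ell/\sigma^2$ if $\sigma\geq\ell$, and $J_m(x)\asymp1/(x\vee\sigma)$ otherwise. Thus $1/J_m(x)\asymp x+\sigma+m\sigma^2$ and
\begin{equation*}
V_m(h)\asymp1+\frac{\log(2\ell/h)}{m^2}+\frac{\sigma+m\sigma^2}{m^2h}.
\end{equation*}
The last two terms are nonincreasing in $h$. So $R_n(v)$ is comparable to the sum of the two minima obtained by keeping one of them at a time, and these are computed as in (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spline}]
Write $N=nm$, $h=\lambda^{1/2r}\in[1/N,1]$ and $\Gamma=\lambda+(Nh)^{-1}$. Then $\Gamma\geq N^{-2r/(2r+1)}\geq1/n$. Put $\Xi(g)=N^{-1}\sum_{i,j}\psi(\epsilon_i)g(T_{ij})$ and $U=F_n(\mu)-F_n(\widetilde\mu_\lambda)$. By convexity, for $|u|\leq a\leq1$,
\begin{equation}\label{eq:convex}
0\leq\rho(\epsilon_i-u)-\rho(\epsilon_i)+u\psi(\epsilon_i)\leq a\{\psi(\epsilon_i+a)-\psi(\epsilon_i-a)\},
\end{equation}
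and the right side has expectation at most $Ca^2$. Let $\chi\neq0$ be smooth with compact support in $(0,1)$, $|\chi|\leq1$ and $\int\chi=0$. Set $\varphi_k=\chi(\cdot/h-k)$ for $0\leq k<\lfloor1/h\rfloor$.

We first find $\mu\in\W$ with $\E U\geq c\Gamma$. Suppose that $\lambda\leq(Nh)^{-1}$, and take $\mu=0$. Given the errors, the summands of $N\Xi(\varphi_k)$ are independent and centred. Its second moment is at least $cNh$ and its fourth is at most $C(Nh)^2$, so H\"older's inequality gives $\E|\Xi(\varphi_k)|\geq c(h/N)^{1/2}$. Evaluating $F_n$ at $a\sum_k\sign\{\Xi(\varphi_k)\}\varphi_k$ and using \eqref{eq:convex}, we get $\E U\geq ca(Nh)^{-1/2}-Ca^2$. It suffices to take for $a$ a small multiple of $(Nh)^{-1/2}$. If instead $\lambda>(Nh)^{-1}$, take $\mu=c_2h^r\sum_k\varphi_k$, with $c_2\leq1$ so small that $\mu\in\W$. Evaluating $F_n$ at $(1-a)\mu$ gives $\E U\geq ca\lambda-Ca^2\lambda$, and we take $a$ small.

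Next we bound $U$ in terms of $g=\widetilde\mu_\lambda-\mu$. By \eqref{eq:convex},
\begin{equation*}
U\leq\Xi(g)-2\lambda\langle\mu^{(r)},g^{(r)}\rangle_2-\lambda\|g^{(r)}\|_2^2.
\end{equation*}
For both choices of $\mu$, integration by parts gives $\lambda|\langle\mu^{(r)},g^{(r)}\rangle_2|\leq C\lambda^{1/2}\|g\|_2$. Let $\varepsilon\in(0,1)$, and let $W$ be the norm of $\Xi$ with respect to $\|\cdot\|_{r,\varepsilon^{2r}\lambda}$. The reproducing kernel $\mathcal R$ for this norm satisfies $\mathcal R(t,t)\leq C/(\varepsilon h)$ \citep[Proposition 1]{KVA:2023}. Also $\iint\mathcal R=1$, because $\mathcal R$ reproduces constants. Hence $\E W^2\leq C\{(N\varepsilon h)^{-1}+n^{-1}\}\leq C\Gamma/\varepsilon$. Moreover,
\begin{equation*}
\Xi(g)\leq W\|g\|_2+W\varepsilon^r\lambda^{1/2}\|g^{(r)}\|_2\leq W\|g\|_2+\varepsilon^{2r}W^2+\lambda\|g^{(r)}\|_2^2.
\end{equation*}
Taking expectations, we arrive at
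\begin{equation*}
c\Gamma\leq C(\Gamma/\varepsilon)^{1/2}(\E\|g\|_2^2)^{1/2}+C\varepsilon^{2r-1}\Gamma.
\end{equation*}
A sufficiently small fixed $\varepsilon$ gives $\E\|g\|_2^2\geq c\Gamma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:der}]
For $\lambda\in(0,1]$ we have $\|g^{(s)}\|_2^2\leq C\lambda^{-s/r}\|g\|_{r,\lambda}^2$ and $\|g\|_\infty^2\leq C\lambda^{-1/2r}\|g\|_{r,\lambda}^2$ \citep[Chapter 13]{Eg:2009}. Apply these to $g=\widehat\mu_n-\mu$ with $\lambda=R_n(v)/2\leq1$, and use Theorem~\ref{thm:upper} together with $\|g^{(r)}\|_2\leq2L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Both $p_i$ and $f_{i-1}$ are determined by the first $i-1$ curves. The first inequality of Lemma~\ref{lem:one} holds for every candidate, and the squared norm is convex. The derivation of \eqref{eq:master} therefore gives
\begin{equation}\label{eq:master2}
\E\{\|\widehat\mu_n^{\,a}-\mu\|_2^2\}\leq\frac C{n^2}\,\E\Big\{\sum_{i=1}^n\sum_ep_i(e)\Lambda_i(e)\Big\}.
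\end{equation}
For every candidate $w_x\leq1/x$, so \eqref{eq:kernel} yields $\|G_i^e(f)\|_2^2\leq3r^2\|\psi\|_\infty^2h^{-3}$. Since $r\geq2$, we have $h^{-3}\leq8n^{3/4}$, and thus $0\leq\Lambda_i(e)\leq B_n$. Put $\Sigma_i=\sum_e\exp\{-\sum_{k\leq i}\Lambda_k(e)/B_n\}$. The inequality $\exp(-u)\leq1-u/2$ on $[0,1]$ gives
\begin{equation*}
\log(\Sigma_i/\Sigma_{i-1})\leq-\sum_ep_i(e)\Lambda_i(e)/(2B_n).
\end{equation*}
Summing over $i$, we find that for every candidate $e^*$,
\begin{equation}\label{eq:hedge}
\sum_{i=1}^n\sum_ep_i(e)\Lambda_i(e)\leq2\sum_{i=1}^n\Lambda_i(e^*)+2B_n\log(4n).
\end{equation}

Round $v$ upwards to a power of four at each dyadic number. Since $1\leq v(2y)/v(y)\leq4$, the result $\tilde v$ is admissible, and $v\leq\tilde v\leq4v$. For $e^*=(h,\tilde v)$, Lemma~\ref{lem:one} gives $\E\Lambda_i(e^*)\leq nh^{2r}+CV_{m_i}(h)$.

It remains to check that restricting $h$ to the admissible range costs only a constant factor. If the minimizer in $R_n(v)$ lies below this range, take the smallest admissible $h$. It has $h^{2r}\leq1/n\leq R_n(v)$, and $V_{m_i}$ is nonincreasing. If the minimizer lies above the range, then $R_n(v)\geq n^{-1/2}$, while by \eqref{eq:crude} the largest admissible $h$ gives a bound of $Cn^{-1/2}$. As $B_n\log(4n)\leq Cn$, the theorem follows from \eqref{eq:master2} and \eqref{eq:hedge}.
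\end{proof}

\end{document}
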